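\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}

\title{Adaptively Robust Sketches Must Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear sketch of size $s$ can be broken by about $s^2$ adaptive queries, whereas a recent nonlinear algorithm of Gribelyuk et al.\ withstands polynomially many in polylogarithmic space. We show that passing the quadratic barrier requires \emph{erasing} information, and we determine how much. Fix a small constant accuracy and a dimension of order at least $s^2$. Every $s$-bit data structure that estimates $T\gg s^2$ adaptive inner products with a stored unit vector erases $\Omega(T/s)$ bits, however its memory is computed and updated. This is optimal up to logarithmic factors. The same argument gives a trade-off between samples and memory in adaptive data analysis: the sample size $\sqrt T/\alpha^2$ can be substantially improved only by a mechanism that keeps or erases a large amount of state.
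\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A sketch is a short randomized representation of a vector, from which its distances to other vectors can be estimated. Sketches underlie similarity search and many other learning methods. Their classical guarantees require the queries to be independent of the randomness used, which fails when a user chooses each query after seeing the previous answers \citep{cn20}. Adding noise allows a sketch of size $\widetilde O(\sqrt T/\alpha^2)$ to answer $T$ such \emph{adaptive} queries with accuracy $\alpha$ \citep{cswzzz23}.\footnote{A tilde hides polylogarithmic factors.} The same bound holds for the number of samples needed to answer $T$ adaptive statistical queries \citep{dwork15a,bassily16}.

For linear sketches, the resulting quadratic barrier is well understood. After the attacks of \citet{hw13} and \citet{acs25}, \citet{cs26} broke every linear sketch with $k$ rows using $\widetilde O(k+\alpha^2k^2)$ queries. \citet{cnsss26} proved an analogous result for composable cardinality sketches.

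Two recent algorithms gain by modifying their memory as they go. \citet{glwyz26} estimate Euclidean norms under polynomially many adaptive updates in polylogarithmic space, so the barrier is false for general data structures. \citet{gllmwyz26} answer adaptive statistical queries with $\widetilde O(\sqrt T/\alpha+\alpha^{-2})$ samples. As \citet{cnsss26} point out, this mechanism is stateful, while the earlier defense is stateless. Two questions remain open after these works. What replaces the quadratic barrier for arbitrary nonlinear, stateful data structures? And is state necessary for the improved sample size?

We answer both in terms of the number $E$ of bits that an algorithm \emph{erases}, that is, the information about its previous state that cannot be recovered from its new state and the query. Suppose a data structure has $k$ read-only bits and $s$ writable bits, and put $S=k+s+\alpha^{-2}$. Theorem \ref{thm:lower} shows that, in sufficiently high dimension,
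\begin{equation}\label{eq:main}
T\le C\,\alpha^2S\,\bigl(\alpha^2S+s+E\bigr).
\end{equation}
At fixed accuracy and $k=0$, this reads $T=O(s(s+E))$. Theorem \ref{thm:upper} shows that $E=\widetilde O(T/s)$ can be achieved whenever $s$ is at least polylogarithmic. Theorem \ref{thm:ada} proves \eqref{eq:main} for adaptive data analysis with $m$ samples, where now $S=m+\alpha^{-2}$.

Earlier resource bounds are of a different kind. \citet{dswz23} show that computationally efficient mechanisms for adaptive data analysis need total space of order $\sqrt T$, a bound that counts the stored sample. \citet{jwz24} count the state changes of streaming algorithms on non-adaptive streams. To our knowledge, no trade-off of the form \eqref{eq:main} has been published for either task.

We proceed as follows. Section \ref{sec:prelim} describes the model and recalls three known facts. Section \ref{sec:erasure} introduces erasure, and Section \ref{sec:rel} relates it to accuracy through a single attack. Section \ref{sec:main} proves the three theorems and discusses their scope. Section \ref{sec:concl} collects open problems.

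\section{Preliminaries}\label{sec:prelim}

\subsection{Responders and Adaptive Queries}

A \emph{responder} has a secret random seed $R$ of unlimited length, which includes all of its coin tosses. It has a read-only memory $K$ and a writable state $M_0\in\{0,1\}^s$. In round $t=1,\dots,T$, it receives a query $Q_t$ and computes an answer $a_t\in\mathbb R$ and a new state $M_t\in\{0,1\}^s$. The pair $(a_t,M_t)$ is an arbitrary measurable function of $(t,Q_t,M_{t-1},K,R)$. Thus the responder sees the whole query, knows the time, and has unlimited scratch space within a round.

An \emph{adversary} is a randomized strategy, with coins independent of $R$, that chooses the input and then chooses each query given the previous answers. We consider two tasks.

\begin{itemize}
\item[(a)] \emph{Inner products.} The input is a unit vector $x\in\mathbb R^d$. Both $K\in\{0,1\}^k$ and $M_0$ are functions of $(x,R)$. A query is a unit vector $y$, and its true value is $\ip xy$. Since $\|x-y\|^2=2-2\ip xy$, this is distance estimation on the sphere.
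\item[(b)] \emph{Statistical queries.} The input is a distribution $P$ on a set $\mathbb X$. The memory $K$ is an i.i.d.\ sample of size $m$ from $P$, and $M_0$ is a function of $(K,R)$. A query is a function $\phi:\mathbb X\to[-1,1]$, and its true value is $\int\phi\,\dd P$.
\end{itemize}

A responder is \emph{$\alpha$-accurate} if, for every adversary and every $t\le T$, the answer $a_t$ is within $\alpha$ of the true value with probability at least $3/4$. Our lower bounds use only this requirement. In our upper bound, all the answers are accurate simultaneously with probability at least $3/4$.

\subsection{Three Known Facts}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and set $\sgn0=1$. Entropy $H$ is measured in bits and the Kullback--Leibler divergence $\KL$ in nats.

\begin{itemize}
\item[(F1)] Let $X\sim\nu$ and $g\sim\gamma$ be independent, and let $\mu\in[0,1]$. The law $\nu'$ of $\mu X+\sqrt{1-\mu^2}\,g$ satisfies $\KL(\nu'\|\gamma)\le\mu^2\KL(\nu\|\gamma)$ \citep[Theorem 5.2.1 and Proposition 5.5.1]{bgl14}.
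\item[(F2)] For a unit vector $x$, put $\chi_x(\omega)=\sgn\ip\omega x$. Then $\ip xy=\sin\bigl(\frac\pi2\int\chi_x\chi_y\,\dd\gamma\bigr)$ for all unit vectors $x,y$ \citep[see][]{charikar02}.
\item[(F3)] For $B\in\mathbb N$ and $\alpha,\beta\in(0,1/2)$, there is $n=O\bigl(\sqrt B\,\alpha^{-2}\log^2(B/(\alpha\beta))\bigr)$ with the following property. Answer each statistical query by its mean on $n$ i.i.d.\ points, plus independent Laplace noise of a suitable fixed scale. Then, with probability at least $1-\beta$, all of $B$ adaptive queries are answered within $\alpha$ \citep{bassily16,jung20}.
\end{itemize}

\section{Erased Information}\label{sec:erasure}

The following quantity measures logical irreversibility in the sense of \citet{landauer61}.

\begin{definition}[Erasure]
A responder has \emph{erasure at most $E$} if, against every adversary,
$$\sum_{t=1}^T H(M_{t-1}\mid M_t,Q_t,K,R)\le E.$$
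The entropies are computed under the joint law of the interaction, including the adversary's random choice of input.
\end{definition}

\textbf{Example.} A responder that never modifies its state has zero erasure, even if it uses a different estimator in every round. So does one that adds an arbitrary function of the query to a modular counter, or that permutes its states in any other way determined by the query. So does one that appends time-stamped records to a log. Resetting a fixed register of $j$ bits erases at most $j$ bits. \hfill$\blacktriangle$

\smallskip
Writing is necessary for erasing, so a lower bound on erasure is also a lower bound on writes.

\begin{lemma}[Writes Bound Erasure]\label{lem:writes}
If the expected total number of bits flipped in the state is at most $F$, where $0<F\le sT$, then the erasure is at most $F\log_2(esT/F)$.
\end{lemma}

\begin{proof}
Let $p_{t,j}$ be the probability that bit $j$ flips in round $t$. The erasure is at most
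$$\sum_t H(M_{t-1}\oplus M_t)\le\sum_{t,j}p_{t,j}\log_2(e/p_{t,j}).$$
The claim follows because $p\mapsto p\log_2(e/p)$ is concave and increasing on $[0,1]$.
\end{proof}

\section{Relationship between Erasure and Accuracy}\label{sec:rel}

Our attack keeps a vector $\theta_t$ and asks queries whose correlation with it has a random sign. An accurate responder must guess that sign. After each guess, the attack rotates $\theta_t$ slightly, in a direction given by the guess and by the noise in the query. Let $\rho(\xi)=\frac12e^{-|\xi|}$ be the Laplace density.

\begin{algorithm}
\caption{Rotation attack}\label{alg}
\begin{algorithmic}
\State Input: $\theta_0\in\mathbb R^d$, scales $\tau,\kappa>0$, length $N$; put $\eta=\tau\kappa$
\For{$t=1,\dots,N$}
\State draw $\xi_t\sim\rho$ and $g_t\sim\gamma$, independently of each other and of the past;
\State set $Y_t=\sin(\tau\xi_t)\,\theta_{t-1}+\cos(\tau\xi_t)\,g_t$;
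\State submit a query built from $Y_t$, and let $\sigma_t\in\{-1,1\}$ be the sign of the answer;
\State set $\theta_t=\cos(\eta)\,\theta_{t-1}-\sigma_t\sin(\eta)\,g_t$;
\EndFor
\end{algorithmic}
\end{algorithm}

Queries with a random signal strength come from fingerprinting attacks \citep{hu14,su15}, and the accumulation of signed Gaussian noise is used by \citet{acs25}. Our analysis is different. Once $Y_t$ is fixed, the rotation amounts to a translation of $\xi_t$, whatever the responder does. This yields an exponential inequality of the type introduced in statistical physics by \citet{jarzynski97}, and extended to feedback by \citet{sagawa10}.

Throughout this section, we make the following assumptions. There are a random variable $V$ and $s$-bit strings $M_0,\dots,M_N$ such that $(\sigma_t,M_t)$ is a function of $(t,Y_t,M_{t-1},V)$. Given $(\theta_0,M_0,V)$, the pairs $(\xi_t,g_t)$ are i.i.d.\ with law $\rho\otimes\gamma$. The dimension $d$ may depend on $V$, and $M_0$ may depend on $(\theta_0,V)$ in any way. We put
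$$D=\Ex\KL\bigl(\mathrm{Law}(\theta_0\mid V)\,\|\,\gamma\bigr),\qquad e_t=H(M_{t-1}\mid M_t,Y_t,V),$$
and assume that $D<\infty$.

\begin{lemma}[Correct Guesses Consume Information]\label{lem:key}
Under these assumptions,
$$\sum_{t=1}^N\Bigl(\kappa\bigl(2\Pb[\sigma_t=\sgn\xi_t]-1\bigr)-\kappa^2\Bigr)\le D+\Bigl(s+\sum_{t=1}^Ne_t\Bigr)\ln2.$$
\end{lemma}

\begin{proof}
We condition on $V$ and omit it from the notation. Let $\lambda$ be the density of $\theta_0$ with respect to $\gamma$. Let $p_t(u\mid u',y)$ be the conditional probability that $M_{t-1}=u$ given $M_t=u'$ and $Y_t=y$, chosen to sum to one over $u$ for every $(u',y)$. Define
$$Z_0=\frac1{\lambda(\theta_0)},\qquad Z_t=Z_{t-1}\;p_t(M_{t-1}\mid M_t,Y_t)\,\frac{\rho(\xi_t-\kappa\sigma_t)}{\rho(\xi_t)}.$$
We claim that, for every measurable $f\ge0$,
\begin{equation}\label{eq:ind}
\Ex\bigl[Z_tf(\theta_t,M_t)\mid V\bigr]\le\sum_{u\in\{0,1\}^s}\int f(\theta,u)\,\gamma(\dd\theta).
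\end{equation}
For $t=0$, this follows from $f(\theta_0,M_0)\le\sum_uf(\theta_0,u)$.

Assume \eqref{eq:ind} for $t-1$. Write $\sigma=\sigma(y,u)$ and $U=U(y,u)$ for the sign and the new state produced in round $t$ from $Y_t=y$ and $M_{t-1}=u$. Integrating over $(\xi_t,g_t)$ and applying the induction hypothesis, we bound the left side of \eqref{eq:ind} by
\begin{equation}\label{eq:step}
\sum_u\iiint p_t(u\mid U,y)\,\rho(\xi-\kappa\sigma)\,f(\theta',U)\,\gamma(\dd\theta)\,\gamma(\dd g)\,\dd\xi,
\end{equation}
where $y=\sin(\tau\xi)\theta+\cos(\tau\xi)g$ and $\theta'=\cos(\eta)\theta-\sigma\sin(\eta)g$.

For fixed $\xi$, put $z=\cos(\tau\xi)\theta-\sin(\tau\xi)g$. The map $(\theta,g)\mapsto(y,z)$ is orthogonal, so it preserves $\gamma\otimes\gamma$. The addition formulas give
$$\theta'=\sin(\tau\xi')\,y+\cos(\tau\xi')\,z,\qquad \xi'=\xi-\kappa\sigma.$$
In the new coordinates, $\sigma$ and $U$ do not depend on $(\xi,z)$. For fixed $(y,u)$ we may therefore substitute $\xi'$ for $\xi$. Setting
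$$\bar f(y,u')=\iint f\bigl(\sin(\tau\xi')y+\cos(\tau\xi')z,\;u'\bigr)\,\rho(\xi')\,\dd\xi'\,\gamma(\dd z),$$
we find that \eqref{eq:step} equals
$$\int\sum_{u'}\bar f(y,u')\sum_{u:\,U(y,u)=u'}p_t(u\mid u',y)\,\gamma(\dd y)\le\sum_{u'}\int\bar f(y,u')\,\gamma(\dd y).$$
For each $\xi'$, the vector $\sin(\tau\xi')y+\cos(\tau\xi')z$ has law $\gamma$ under $\gamma\otimes\gamma$. The last sum is thus the right side of \eqref{eq:ind}, which proves the claim.

Taking $f=1$ and averaging over $V$ gives $\Ex Z_N\le2^s$. By Jensen's inequality, $\Ex\ln Z_N\le s\ln2$, that is,
$$\sum_{t=1}^N\Ex\bigl[|\xi_t|-|\xi_t-\kappa\sigma_t|\bigr]\le D+\Bigl(s+\sum_{t=1}^Ne_t\Bigr)\ln2.$$
Finally, $|\xi|-|\xi-\kappa\sigma|\ge\kappa\sigma\sgn\xi-2(\kappa-|\xi|)_+$ for $\sigma=\pm1$. Since $|\xi_t|$ has density at most $1$, we have $2\Ex(\kappa-|\xi_t|)_+\le\kappa^2$, and the lemma follows.
\end{proof}

Lemma \ref{lem:key} says that correct guesses are paid for by three resources: the read-only information about $\theta_0$, the writable memory, and the erased bits. Only the third can grow with time.

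We now fix the parameters, without optimizing constants. Let $\Lambda=10^5$ and $\alpha_0=1/(5\Lambda)$. Given $\alpha\in(0,\alpha_0]$, a size $S\ge\alpha^{-2}$ and a budget $b\ge25\Lambda^2\alpha^2S$, put
\begin{equation}\label{eq:par}
\mu=\sqrt{b/S},\qquad\tau=\frac{\Lambda\alpha}{\mu},\qquad\kappa=\frac1{32\Lambda^2\alpha^2S},\qquad N=\Bigl\lceil\frac{16b}{\kappa}\Bigr\rceil.
\end{equation}
Then $\tau\le1/5$, $\kappa\le1/8$ and $16b\le N\kappa\le17b$. Hence $N\eta^2\le17b\tau^2\kappa=17/32$, and
\begin{equation}\label{eq:facts}
N\le544\Lambda^2\alpha^2Sb,\qquad N\eta\le17\Lambda\alpha S\mu,\qquad(\cos\eta)^t\ge1-\frac{t\eta^2}2\ge\frac12\quad(t\le N).
\end{equation}
Moreover, $1/100\le|\xi_t|\le5$ with probability at least $0.98$. In that case $|\tau\xi_t|\le1$, so
\begin{equation}\label{eq:sin}
\Pb\bigl[\sgn(\xi_t)\sin(\tau\xi_t)\ge\tau/200\bigr]\ge0.98.
\end{equation}

\begin{proposition}[Cost of Surviving the Attack]\label{prop:cost}
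Run Algorithm \ref{alg} with parameters \eqref{eq:par} against an $\alpha$-accurate responder. Suppose that the true value $v_t$ of each query satisfies $\Pb[\sgn(\xi_t)v_t>\alpha]\ge7/8$. Then
$$2b\le D+s+\sum_{t=1}^Ne_t.$$
\end{proposition}

\begin{proof}
We have $\Pb[\sigma_t=\sgn\xi_t]\ge1-1/4-1/8=5/8$. The left side in Lemma \ref{lem:key} is therefore at least $N(\kappa/4-\kappa^2)\ge N\kappa/8\ge2b$.
\end{proof}

\section{Deriving the Trade-off}\label{sec:main}

We now prove our main result, which holds for every responder for inner products.

\begin{theorem}[Robust Sketches Must Erase]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\alpha\in(0,\alpha_0]$, $S=k+s+\alpha^{-2}$ and $d\ge C\alpha^2S^2$. Suppose that an $\alpha$-accurate responder for $T$ inner product queries in $\mathbb R^d$ has $k$ read-only bits, $s$ writable bits and erasure at most $E$. Then
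$$T\le C\alpha^2S\bigl(\alpha^2S+s+E\bigr).$$
\end{theorem}

\begin{proof}
Put $W=\alpha^2S+s+E$ and $b=\min\{S,25\Lambda^2W\}$. Then $b\ge25\Lambda^2\alpha^2S$, so \eqref{eq:par} applies, and $\mu\le1$. We take $C$ large enough that $\sqrt d\ge3600\Lambda\alpha S$. In particular, $N\eta\le\sqrt d$ and $\alpha\sqrt d\ge1$.

The adversary draws $X\sim\gamma$ and chooses the input $X/\|X\|$. It runs Algorithm \ref{alg} in $\lfloor T/N\rfloor$ consecutive epochs with queries $Y_t/\|Y_t\|$, and fills any remaining rounds arbitrarily. Every epoch starts from $\theta_0=\mu X+\sqrt{1-\mu^2}\,g_0$, with a fresh $g_0\sim\gamma$.

Fix an epoch and number its rounds from $1$ to $N$. The assumptions of Section \ref{sec:rel} hold with $V=(K,R)$. The mutual information between $X$ and $V$ is at most $k\ln2$, so (F1), applied conditionally on $V$, gives $D\le\mu^2k$. The query is a function of $Y_t$, so the sum of the $e_t$ over all epochs is at most $E$.

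We check the hypothesis of Proposition \ref{prop:cost}, using nothing about the signs except $|\sigma_t|=1$. Unrolling the update and using \eqref{eq:facts},
$$\ip X{\theta_{t-1}}\ge\frac{\mu d}2-\bigl|\ip X{\theta_0}-\mu d\bigr|-\eta\sum_{j<t}|\ip X{g_j}|.$$
The two subtracted terms have expectations at most $\sqrt{2d}$ and $N\eta\sqrt d$. Since $1/\mu\le1/\alpha\le\alpha S$, Markov's inequality and \eqref{eq:facts} give
\begin{equation}\label{eq:corr}
\Pb\Bigl[\ip X{\theta_{t-1}}<\frac{\mu d}4\Bigr]\le\frac{4(\sqrt2+N\eta)}{\mu\sqrt d}\le\frac{4(2+17\Lambda)\alpha S}{\sqrt d}\le0.02.
\end{equation}
Next, the numbers $A_t=\Ex\|\theta_t\|^2$ satisfy $A_0=d$ and
$$A_t\le\cos^2(\eta)A_{t-1}+\sin^2(\eta)\,d+2\eta\sqrt{A_{t-1}}.$$
By induction, $\sqrt{A_t}\le\sqrt d+t\eta\le2\sqrt d$. Hence $\Ex\|Y_t\|^2\le4d$ and $\Ex[\|X\|\|Y_t\|]\le2d$. Also $\Ex\ip X{g_t}^2=d$. It follows that
\begin{equation}\label{eq:norm}
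\Pb\bigl[\|X\|\|Y_t\|>100d\bigr]\le0.02,\qquad\Pb\bigl[|\ip X{g_t}|>10\sqrt d\bigr]\le0.01.
\end{equation}
By \eqref{eq:sin}, \eqref{eq:corr} and \eqref{eq:norm}, with probability at least $0.93$,
$$\sgn(\xi_t)\frac{\ip X{Y_t}}{\|X\|\|Y_t\|}\ge\frac{\tau\mu d/800-10\sqrt d}{100d}\ge\frac{125\alpha-10\alpha}{100}>\alpha.$$
Proposition \ref{prop:cost} now shows that every epoch satisfies
\begin{equation}\label{eq:epoch}
2b\le\mu^2k+s+\sum_{t=1}^Ne_t.
\end{equation}

If $b=25\Lambda^2W$, then $\mu^2k\le b$ and $s+E<b$, so \eqref{eq:epoch} is impossible. There is then no complete epoch, and $T<N=O(\alpha^2SW)$.

Otherwise, $b=S\le25\Lambda^2W$ and $\mu=1$. By \eqref{eq:epoch}, every epoch erases at least $S$ bits. Thus $\lfloor T/N\rfloor\le E/S$, and
$$T<N(1+E/S)\le544\Lambda^2\alpha^2S(S+E)=O(\alpha^2SW).$$
\end{proof}

Theorem \ref{thm:lower} extends the quadratic barrier to all the zero-erasure responders in the example of Section \ref{sec:erasure}. It also shows that, beyond the barrier, a responder must keep erasing at an average rate of $\Omega(1/(\alpha^2S))$ bits per query.

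\subsection{Building a Matching Responder}

Our construction adapts the hierarchy of learners and correctors of \citet{glwyz26}. The learners make boundedly many mistakes, as in \citet{hr10}, and the correctors are analyzed by description length, as in \citet{dwork15b}. To keep writes rare, we stop the hierarchy at blocks of about $s^2$ queries, and protect each block by (F3).

\begin{theorem}[A Responder That Rarely Writes]\label{thm:upper}
There is a universal constant $C$ with the following property. Let $T\ge2$, $\alpha\in(0,1/2)$ and $\Gamma=(\alpha^{-1}\log_2T)^C$. For every $d$ and every $s\ge\Gamma$, there is a responder for $T$ inner product queries, with $k=0$ and $s$ writable bits, such that:
\begin{itemize}
\item[(i)] against every adversary, all $T$ answers are within $\alpha$ of the true values with probability at least $3/4$;
\item[(ii)] the total number of flipped bits and the erasure are both at most $\Gamma T/s$.
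\end{itemize}
\end{theorem}

\begin{proof}
Fix a block length $B\in\{1,\dots,T\}$, and put
$$h=\bigl\lceil\log_2\lceil T/B\rceil\bigr\rceil,\qquad\varepsilon=\lceil12(h+1)/\alpha\rceil^{-1},\qquad L=\varepsilon^{-2}.$$
Inner products and norms of functions are taken in $L^2(\gamma)$, and $\clip$ is the projection of $\mathbb R$ onto $[-1,1]$.

\emph{Construction.} Assign consecutive blocks of $B$ rounds to the leaves of a complete binary tree of depth $h$. The tree has fewer than $8T/B$ nodes. A node is \emph{active} during the rounds of the leaves below it. The seed provides every node with a \emph{test sample} of $r$ points, and every leaf with an \emph{answer sample} of $n$ points, all i.i.d.\ from $\gamma$. The sizes $r$ and $n$ are chosen below.

The active node at depth $\ell$ has a function $u_\ell:\mathbb R^d\to\varepsilon\mathbb Z\cap[-1,1]$, which is zero when the node becomes active. Put $u_{-1}=\chi_x$. The state holds:
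\begin{itemize}
\item the values of $\chi_x$ on the root's test sample;
\item the values of each $u_\ell$ on the test samples of its node and of that node's children;
\item the values of $u_h$ on the active answer sample;
\item a counter of corrections for each active node.
\end{itemize}

On query $y$, the responder visits $\ell=0,\dots,h$ in order. At depth $\ell$, it performs a \emph{test}, which computes the mean $\Delta$ of $(u_{\ell-1}-u_\ell)\chi_y$ on that node's test sample. If $|\Delta|\le2\varepsilon$, it moves on. Otherwise, it makes a \emph{correction},
$$u_j\leftarrow\clip\bigl(u_j+\varepsilon\sgn(\Delta)\chi_y\bigr),\qquad j=\ell,\dots,h,$$
and repeats the test. A node that has made $L$ corrections stops testing. Corrections act pointwise, so the stored values suffice to carry them out. Finally, the responder computes the noisy mean $\hat a$ of $u_h\chi_y$ on the answer sample, as in (F3), and returns $\sin(\pi\hat a/2)$.

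\emph{Accuracy of the samples.} Fix a node, and condition on the adversary's coins and on the whole seed except that node's test sample. This sample affects the queries and the functions $u_j$ only through the outcomes of the node's tests. Record these as $0$ for no correction and $\pm1$ for a correction. The function used in a test is then determined by the string of earlier outcomes.

Such a string has length less than $T+L$ and at most $L$ nonzero entries. Hence the tested functions belong to a fixed family of at most $(3(T+L))^{L+1}$ functions with values in $[-2,2]$. By Hoeffding's inequality, the probability that some test at some node deviates from its mean under $\gamma$ by more than $\varepsilon$ is at most
$$8T\cdot(3(T+L))^{L+1}\cdot2e^{-r\varepsilon^2/8}.$$
This is at most $1/8$ for some $r=O(\varepsilon^{-4}\log(T/\varepsilon))$.

An answer sample affects the interaction only through its at most $B$ noisy means. Choose $n$ by (F3), with accuracy $\alpha/4$ and $\beta=1/(8T)$. With probability at least $7/8$, we then have $|\hat a-\ip{u_h}{\chi_y}|\le\alpha/4$ in every round.

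\emph{Accuracy of the answers.} Suppose that neither failure occurs. When a node at depth $\ell$ becomes active, $\|u_{\ell-1}-u_\ell\|^2\le1$. Before each of its corrections, $\sgn(\Delta)\ip{u_{\ell-1}-u_\ell}{\chi_y}>\varepsilon$. Since clipping cannot increase the distance to $u_{\ell-1}$, the correction lowers $\|u_{\ell-1}-u_\ell\|^2$ by more than $2\varepsilon^2-\varepsilon^2=\varepsilon^2$.

A correction by an ancestor applies the same pointwise $1$-Lipschitz map to $u_{\ell-1}$ and $u_\ell$, and a correction by a descendant changes neither. These do not increase the distance, so no node reaches $L$ corrections. When the answer is computed, we therefore have $|\ip{u_{\ell-1}-u_\ell}{\chi_y}|\le3\varepsilon$ for every $\ell$. Summing over $\ell$,
$$|\hat a-\ip{\chi_x}{\chi_y}|\le\alpha/4+3\varepsilon(h+1)\le\alpha/2.$$
By (F2), the answer is within $\pi\alpha/4<\alpha$ of $\ip xy$. This proves (i).

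\emph{Resources.} The state has $O(((h+1)r+n)\log(1/\varepsilon))$ bits. It changes only at the end of a block or at a correction, hence in at most $8(L+1)T/B$ rounds. Together with Lemma \ref{lem:writes}, this gives a factor $\Gamma_0=(\alpha^{-1}\log_2T)^{O(1)}$ such that the state has at most $\Gamma_0\sqrt B$ bits, while flips and erasure are at most $\Gamma_0T/\sqrt B$.

If $\Gamma_0\le s<\Gamma_0\sqrt T$, take $B=\lfloor(s/\Gamma_0)^2\rfloor$, which gives (ii) for $\Gamma\ge2\Gamma_0^2$. If $s\ge\Gamma_0\sqrt T$, store $\chi_x$ on a single answer sample and use (F3) with $B=T$. This requires no writes after initialization.
\end{proof}

\begin{corollary}[Optimal Erasure]\label{cor:tight}
Fix $\alpha\in(0,\alpha_0]$. There are $c,C>0$ such that the following holds whenever $T\ge C$, $(\log T)^C\le s\le c\sqrt T$ and $d\ge Cs^2$. Among $\alpha$-accurate responders for $T$ inner product queries with $k=0$ and $s$ writable bits, the least possible erasure $E^\star$ and the least possible worst-case expected number $F^\star$ of flipped bits satisfy
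$$\frac{cT}s\le E^\star\le\frac{T(\log T)^C}s,\qquad\frac{cT}{s\log s}\le F^\star\le\frac{T(\log T)^C}s.$$
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. Theorem \ref{thm:lower} gives $T\le C's(s+E)$, with $C'$ depending only on $\alpha$. Thus $E\ge T/(2C's)$ once $s^2\le T/(2C')$. For $F=cT/(s\log s)$ with $c$ small enough, Lemma \ref{lem:writes} would give less erasure than this.
\end{proof}

\subsection{Replacing the Sketch by a Sample}

We turn to statistical queries. Here the responder keeps its whole sample for free, and is charged only for the state that it carries from one query to the next.

\begin{theorem}[Samples versus Memory]\label{thm:ada}
There is a universal constant $C$ with the following property. For all $m,T\in\mathbb N$ and $\alpha\in(0,\alpha_0]$, there is a finite set $\mathbb X$ on which every $\alpha$-accurate responder for $T$ statistical queries, with $m$ samples, $s$ writable bits and erasure at most $E$, satisfies
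$$T\le C\,(\alpha^2m+1)\,\bigl(\alpha^2m+1+s+E\bigr).$$
\end{theorem}

\begin{proof}
Use \eqref{eq:par} with $S=m+\alpha^{-2}$ and $b=25\Lambda^2(\alpha^2S+s+E)$; here $\mu$ may exceed $1$. By \eqref{eq:facts}, it suffices to show that $T<N$. Suppose that $T\ge N$.

We hide the unsampled part of each query with one-time pads, following \citet{hu14}. Let $d=\lceil m/\alpha+100/\alpha^2\rceil$ and $\mathbb X=\{1,\dots,d\}\times\{-1,1\}^T$. The adversary draws independent uniform keys $\zeta_1,\dots,\zeta_d\in\{-1,1\}^T$, and lets $P$ be uniform on the points $(i,\zeta_i)$. It runs Algorithm \ref{alg} from a vector $\theta_0$ with independent $\mathcal N(\mu,1)$ coordinates, using the queries
$$\phi_t(i,\zeta)=c_{t,i}\,\zeta(t),\qquad c_{t,i}=\sgn(Y_{t,i})\,\zeta_i(t).$$
Later queries are arbitrary. The true value of $\phi_t$ is $v_t=d^{-1}\sum_i\sgn Y_{t,i}$.

Let $I$ be the set of sampled indices, and put $V=\bigl(K,R,(c_{t,i})_{t\le N,\,i\notin I}\bigr)$. Fix $K$, $R$, $\theta_0$ and all the $(\xi_t,g_t)$. The vector $Y_t$ depends on the unsampled keys only through the bits $c_{j,i}$ with $j<t$. Hence the map $(\zeta_i(t))_{t\le N,\,i\notin I}\mapsto(c_{t,i})_{t\le N,\,i\notin I}$ is a bijection, and the latter bits are uniform. It follows that $V$ is independent of $\bigl(\theta_0,(\xi_t,g_t)_{t\le N}\bigr)$.

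Given $V$, the query $\phi_t$ is determined by $(Y_{t,i})_{i\in I}$. The attack restricted to the coordinates in $I$ thus satisfies the assumptions of Section \ref{sec:rel}, with
$$D\le\mu^2m/2\le b/2,\qquad\sum_{t=1}^Ne_t\le E.$$

Now condition on $V$, on all the $\xi_j$, and on the coordinates in $I$ of $\theta_0$ and of all the $g_j$. This determines all the signs $\sigma_j$. The variables $Y_{t,i}$ with $i\notin I$ are then i.i.d.\ $\mathcal N(w_t,1)$, where $w_t=\mu(\cos\eta)^{t-1}\sin(\tau\xi_t)$.

On the event in \eqref{eq:sin}, we have $\sgn(\xi_t)w_t\ge\tau\mu/400=250\alpha$. The mean sign of a $\mathcal N(w,1)$ variable is odd and increasing in $w$, and is at least $w/2$ for $w\in[0,1]$. So $\sgn(\xi_t)\sgn(Y_{t,i})$ has conditional mean at least $125\alpha$ for $i\notin I$. The indices in $I$ change the average by at most $2m/d\le2\alpha$. By Chebyshev's inequality, the contribution of the other indices deviates from its mean by more than $\alpha$ with probability at most $1/(d\alpha^2)\le0.01$.

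Therefore $\Pb[\sgn(\xi_t)v_t>\alpha]\ge0.97$. Proposition \ref{prop:cost} gives $2b\le b/2+s+E<2b$, a contradiction.
\end{proof}

Theorem \ref{thm:ada} has two consequences. If $s+E=O(\alpha^2m+1)$, then $m=\Omega(\sqrt T/\alpha^2)$ for large $T$, so (F3) is optimal up to logarithms among all such mechanisms. At the other end, let $T\ge\alpha^{-2}$ and $m=A\sqrt T/\alpha$, where $1\le A\le c/\alpha$ for a small constant $c$. Then $s+E=\Omega(m/A^2)$. For small $\alpha$, a mechanism attaining the rate of \citet{gllmwyz26} must thus keep or erase, up to logarithmic factors, one bit for every sample point.

\subsection{Discussion}

Our lower bounds and the attacks on linear sketches cover different responders. Those of \citet{acs25} and \citet{cnsss26} may have unlimited memory, but must answer from a sketch of the query. Ours see the query itself and may process it in any way. In exchange, we count their bits and need dimension of order $\alpha^2S^2$, whereas \citet{cs26} need only dimension linear in the number of rows.

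Three limitations should be noted. First, Theorems \ref{thm:lower} and \ref{thm:upper} match only up to a polynomial in $\log T$ and $1/\alpha$. Second, the seed is free in our model. This strengthens the lower bounds, but it means that Theorem \ref{thm:upper} does not pay for storing its random directions. Third, Theorem \ref{thm:ada} uses a domain of size exponential in $T$, as do the earlier information-theoretic bounds based on one-time pads.

\section{Conclusion}\label{sec:concl}

We studied what it costs to answer adaptive queries when no structure is imposed on the algorithm. At fixed accuracy and in high dimension, $s$ bits of memory and $E$ bits of erasure support $\widetilde\Theta(s(s+E))$ inner product queries. The quadratic barrier is the case $E=O(s)$, and an algorithm with polylogarithmic space must erase a nearly linear number of bits. In adaptive data analysis, the same inequality shows that the recent improvement in sample size is impossible without state.

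Several questions remain. We do not know whether Theorem \ref{thm:lower} holds when $d$ is linear in $S$, or whether its dependence on $\alpha$ is optimal for all $s$ and $E$. We also do not know whether Theorem \ref{thm:ada} is tight for $\alpha^2m\ll s+E\ll m$. Finally, the sample complexity of mechanisms with few writable bits and unrestricted erasure is still to be determined.

\end{document}
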